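# A sharp worst margin threshold for domain adaptation with $(\epsilon,\gamma,\tau)$-good similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of $(\epsilon,\gamma,\tau)$-good similarity functions guarantees that a binary classifier can be learned efficiently from similarities to random landmarks. Its extensions to domain adaptation need a small average loss on the source domain, where the labels are. In this paper, we allow the similarity to misclassify most of the source. We assume that, for one landmark distribution, its average hinge loss on the unlabeled target is at most $\epsilon$ and its worst hinge loss on the source is at most $M$. We also assume that the joint target distribution has bounded $\chi^2$ divergence from the source, with an unknown density ratio. For $1\le M<2$, we show that one linear program yields, in polynomial time, a randomized classifier whose target error is at most $\epsilon/(2(2-M))$ plus any prescribed accuracy. When $\tau\le 1/2$ and the divergence bound is at least 1, no finite-sample learner can guarantee less than the minimum of this value and $1/2$. Under the same conditions, no learner can beat random guessing for $M\ge2$, even if $\epsilon=0$. Without the target sample, the same error is attainable from polynomially many examples but, under the Learning with Errors assumption, not in polynomial time.

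## 1 Introduction

Many classifiers label a point by comparing it with a set of reference points. Balcan, Blum and Srebro [1] gave this practice a theory that does not require the comparison function to be a kernel. They call a similarity good if, for some distribution of landmarks, most points resemble the landmarks of their own class more than the others by a margin $\gamma$. A linear program then finds an accurate classifier, and the similarity itself can be trained to be good [2].

In unsupervised domain adaptation, the labels come from a source distribution while the classifier is tested on a target distribution. Dhouib and Redko [3] proved that goodness on the source implies goodness on any target that the source dominates, up to a term involving the $\chi^2$ divergence. Their bound also contains an unusual quantity, the *worst margin term*, which is the largest hinge loss suffered by a source point.

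Like most adaptation bounds, theirs is informative only when the average source loss is small. Yet a rich source is likely to contain much data on which a classifier suited to the target is wrong. One would like to learn whenever the similarity is good *on the target*. Ben-David and Urner [4] showed that this is impossible in general, even with a bounded density ratio.

In this paper, we show that the worst margin term determines when it becomes possible. Suppose that the $\chi^2$ divergence is bounded and that some landmark distribution gives average target loss at most $\epsilon$ and worst source loss at most $M$. Our contribution has two parts. First, we determine the best target error that can be guaranteed from finite samples. For $\tau\le1/2$ and a divergence bound of at least 1, it does not depend on that bound, and for $\epsilon=0$ it jumps from $0$ to $1/2$ at $M=2$. Second, and mainly, we attain this error in polynomial time for all $M<2$, with no further assumption on the distributions. The natural optimization problem is non-convex, but we show that a cubic lifting turns it into a linear program at no cost in the guarantee.

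Section 2 recalls the framework. Section 3 states the main theorem, gives the algorithm and compares both with earlier work. Section 4 relaxes the assumptions. Section 5 shows that the target sample is needed only for computational reasons, under a standard hardness assumption. Section 6 concludes. All proofs are in the Supplementary material.

## 2 Preliminaries

A similarity function on a feature space $\mathcal X$ is a measurable map $K:\mathcal X\times\mathcal X\to[-1,1]$. For a distribution $\mathcal P$ on $\mathcal X\times\{-1,1\}$, we write $\mathcal P_X$ for its marginal on $\mathcal X$. We set $t_+=\max(t,0)$, $\phi(t)=\min(t_+,1)$ and $l_\gamma(t)=(1-t/\gamma)_+$.

**Definition 1** (Dhouib and Redko 2018, after Balcan et al. 2008). *A distribution $\mathcal R$ of labeled landmarks defines the score $g_{\mathcal R}(x)=\mathbb E_{(x',y')\sim\mathcal R}[y'K(x,x')]$. The goodness and the worst margin term of $K$ for $(\mathcal P,\mathcal R)$ are*
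$$\mathcal E_{\mathcal P,\mathcal R}(K)=\mathop{\mathbb E}_{(x,y)\sim\mathcal P}l_\gamma(yg_{\mathcal R}(x)),\qquad \mathcal M_{\mathcal P,\mathcal R}(K)=\operatorname*{ess\,sup}_{(x,y)\sim\mathcal P}\ l_\gamma(yg_{\mathcal R}(x)).$$

The following result relates a source $\mathcal S$ to a target $\mathcal T$. It is proved in [3] with a restricted divergence that is at most $\chi^2$.

**Theorem 1** (Dhouib and Redko 2018). *If the two domains share a labeling function and $\mathcal T\ll\mathcal S$, then*
$$\mathcal E_{\mathcal T,\mathcal R}(K)\le\mathcal E_{\mathcal S,\mathcal R}(K)+\sqrt{\chi^2(\mathcal T\|\mathcal S)\,\mathcal M_{\mathcal S,\mathcal R}(K)\,\mathcal E_{\mathcal S,\mathcal R}(K)}.$$

Here the worst margin only multiplies the average source loss. We will use it in place of that loss.

## 3 Domain adaptation under a worst margin condition

### 3.1 Problem setup

Fix $\gamma,\tau\in(0,1]$ and $D\ge1$. A *problem* consists of a feature space, a similarity $K$, a source $\mathcal S$, a target $\mathcal T$, and a distribution $\mathcal Q$ on $\mathcal X$ of candidate landmarks.

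**Definition 2.** *A problem is $(\epsilon,M)$-admissible if there is a landmark distribution $\mathcal R$ such that:*

- **(A1)** $\mathcal T\ll\mathcal S$ *and* $\mathbb E_{\mathcal S}[(\mathrm d\mathcal T/\mathrm d\mathcal S)^2]\le D$;
- **(A2)** $\tau\mathcal R_X\le\mathcal Q$;
- **(A3)** $\mathcal E_{\mathcal T,\mathcal R}(K)\le\epsilon$;
- **(A4)** $\mathcal M_{\mathcal S,\mathcal R}(K)\le M$.

Condition (A1) says that $\chi^2(\mathcal T\|\mathcal S)\le D-1$ for the joint distributions. Under covariate shift, it concerns only the marginals. Condition (A2) says that a $\tau$ fraction of the candidates are useful. They may come from either domain or from elsewhere. For $\mathcal Q=\mathcal T_X$, (A2) and (A3) hold whenever $K$ is $(\epsilon,\gamma,\tau)$-good in hinge loss for the target in the sense of [1].

We write $g=g_{\mathcal R}$ and, when $1\le M<2$,
$$\beta=(M-1)\gamma,\qquad\Delta=2-M.$$
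Condition (A4) then says that source labels agree with the sign of $g$ outside the slab $\{|g|\le\beta\}$. Inside the slab, which may hold most of the source, they are arbitrary.

The learner knows $K$ and the numerical parameters, but neither $\mathcal R$ nor the density ratio. It receives three independent i.i.d. samples:

- $m$ labeled points $(x_i,y_i)$ from $\mathcal S$;
- $n$ unlabeled points $x'_i$ from $\mathcal T_X$;
- $r$ unlabeled landmarks $z_j$ from $\mathcal Q$.

It returns a possibly randomized classifier, whose probability of mislabeling a fresh target point is denoted by $\mathrm{err}_{\mathcal T}$. Polynomial running times below may also depend polynomially on the bit length of the data and the cost of evaluating $K$.

### 3.2 The optimal target error

The best error that can be guaranteed from finite samples is
$$V(\epsilon,M)=\inf_{m,n,r}\ \inf_{\text{learner}}\ \sup_{(\epsilon,M)\text{-admissible problem}}\mathbb E[\mathrm{err}_{\mathcal T}].$$
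Our main result computes this value and shows that it can be reached efficiently.

**Theorem 2.** *Let $\gamma\in(0,1]$, $\tau\le1/2$ and $D\ge2$. For all $\epsilon,M\ge0$,*
$$V(\epsilon,M)=\begin{cases}0&\text{if }M<1,\\[1mm] \min\left\{\dfrac12,\ \dfrac{\epsilon}{2(2-M)}\right\}&\text{if }1\le M<2,\\[3mm] \dfrac12&\text{if }M\ge2.\end{cases}$$
*For every $\eta>0$, expected error at most this value plus $\eta$ is attained with time and samples polynomial in $1/\gamma$, $1/\tau$, $D$, $1/\eta$ and either $1/(1-M)$ (first case) or $1/(2-M)$ (second case). The upper bounds hold for all $\tau\in(0,1]$ and $D\ge1$. The lower bounds hold even when both domains share a deterministic labeling function.*

Three comments are in order. First, the divergence affects the number of examples needed, but not the attainable error. Second, a learner that knew $g$ could guarantee error $\epsilon/2$ by randomized rounding of $g/\gamma$, and the theorem multiplies this guarantee by exactly $1/(2-M)$. Third, the threshold has a simple meaning: $M<2$ says that the mistakes on the source are all less confident than the margin asked of the target.

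### 3.3 A linear program that attains it

The direct approach is to look for a score whose slab contains all the source mistakes and few target points. As for transductive SVMs [5], the second requirement is non-convex, because the side on which a target point should fall is unknown.

We learn instead a pair of functions $p=(p_{+},p_{-})$, where a positive value of $p_y(x)$ is read as evidence for the label $y$. Set
$$h_p=\phi(p_+)-\phi(p_-).$$
The associated classifier predicts $\operatorname{sign}h_p(x)$ with probability $|h_p(x)|$ and flips a fair coin otherwise.

**Lemma 1.** *Under (A1), every pair $p$ satisfies*
$$\mathrm{err}_{\mathcal T}(p)\le\tfrac12\,\mathbb E_{\mathcal T}\,\phi\big(1-p_+(x)-p_-(x)\big)+\sqrt{D\,\mathbb E_{\mathcal S}\,\phi\big(p_{-y}(x)\big)}.$$

The first term asks for evidence for *some* label on the target, and so needs no target labels. The second asks for no false evidence on the source. Both have convex upper bounds in the functions $p_\pm$. The next lemma shows that cubic polynomials of the score meet both demands.

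**Lemma 2** (cubic lifting). *For $b,w>0$, let $\pi(t)=(t-b)(t+b)^2/(4b^2w)$. Then $\pi(t)\le0$ for $t\le b$, and for all real $t$,*
$$\pi(t)+\pi(-t)=\frac{t^2-b^2}{2bw}\ \ge\ \frac{|t|-b}{w}.\tag{1}$$

Neither $\pi(t)$ nor $\pi(-t)$ approximates a threshold function, and each takes large negative values. Their cubic terms cancel in the sum, which is why the degree does not grow as the margin shrinks.

To define the algorithm, put $K_0=1$ and $K_j=K(\cdot,z_j)$. Let $\mathcal H_\Lambda$ be the set of functions $\sum_{i,j,k=0}^ra_{ijk}K_iK_jK_k$ with $\sum|a_{ijk}|\le\Lambda$. Given $\Lambda>0$ and $\nu\ge0$, we solve
$$\min_{p_+,p_-\in\mathcal H_\Lambda}\ \frac1n\sum_{i=1}^n\big(1-p_+(x'_i)-p_-(x'_i)\big)_+\quad\text{s.t.}\quad\frac1m\sum_{i=1}^m\big(p_{-y_i}(x_i)\big)_+\le\nu.\tag{2}$$
This is a feasible linear program with $O(r^3+m+n)$ variables and constraints. Let $\hat p$ be an optimal solution and $\hat v$ its value. For $\delta\in(0,1)$, set
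$$\kappa_s=4\Lambda\sqrt{\frac{2\ln(4(r+1)^3)}{s}}+\sqrt{\frac{\ln(1/\delta)}{2s}}.$$

**Theorem 3.** *(a) Under (A1) alone, with probability at least $1-2\delta$,*
$$\mathrm{err}_{\mathcal T}(\hat p)\le\frac{\hat v+\kappa_n}{2}+\sqrt{D(\nu+\kappa_m)}.\tag{3}$$
*(b) Let the problem be $(\epsilon,M)$-admissible with $1\le M<2$, let $\eta\in(0,1)$, and take*
$$\nu=0,\qquad\Lambda\ge\frac{2}{\eta^2\gamma^3\Delta},\qquad r\ge\frac{4}{\tau(\eta\gamma\Delta)^2}\ln\frac{2(m+n)}{\delta}.$$
*Then, with probability at least $1-4\delta$,*
$$\mathrm{err}_{\mathcal T}(\hat p)\le\frac{\epsilon}{2(2-M)}+\eta+\frac{\kappa_n}{\Delta}+\sqrt{D\kappa_m}.\tag{4}$$

Given $D$, every term of (3) can be computed from the data. In particular, the worst margin never has to be estimated, a step that requires regularity of the loss distribution in [3]. The required number of labels depends only logarithmically on $1/\tau$, as in [1]. If deterministic predictions are wanted, using $\operatorname{sign}h_{\hat p}$ at most doubles the error.

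For bilinear similarities, the score is linear in $x$. The program then needs no landmarks and no parameters.

**Corollary 1** (halfspaces). *Let $\mathcal X\subseteq\mathbb R^d$, assume (A1), and let $1\le M<2$. Suppose that an affine function $g$ satisfies $\mathbb E_{\mathcal T}\,l_1(yg(x))\le\epsilon$ and, $\mathcal S$-almost surely, $l_1(yg(x))\le M$. Solve (2) with $\nu=0$ over all pairs of polynomials of degree at most three in $x$. Then, for an absolute constant $C$,*
$$\mathbb E[\mathrm{err}_{\mathcal T}(\hat p)]\le\frac{\epsilon}{2(2-M)}+C\sqrt{\frac{d^3}{n}}+C\sqrt D\left(\frac{d^3}{m}\right)^{1/4}.$$

For $\epsilon=0$, this bound depends neither on the norm of $g$ nor on the distance of $M$ to the threshold.

### 3.4 Comparison with other existing results

Additive bounds [6, 7] and multiplicative bounds [3, 8, 9] are small only if some hypothesis does well on the source. In our setting, doing well on the source can be harmful. Take $\mathcal X=\{\pm1,\pm\frac12\}$ and $K(x,x')=xx'$, and label $\pm1$ by $\pm1$ and $\pm\frac12$ by $\mp1$. Let $\mathcal T=\mathcal R$ be uniform on $\pm1$, and let $\mathcal S$ give mass $1/8$ to each of $\pm1$ and $3/8$ to each of $\pm\frac12$. With $\gamma=1$, we have $\epsilon=0$, $M=3/2$ and $D=4$. The best halfspace on the source is $-\operatorname{sign}x$, whose target error is 1. Importance weighting [10] avoids this failure, but needs the density ratio or assumptions that make it learnable.

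Two earlier results are closest to ours. The case $M\ge2$ of Theorem 2 is essentially the impossibility result of Ben-David and Urner [4], and our lower bound for $M<2$ rescales their construction. For regression, Amortila, Cao and Krishnamurthy [11] showed that misspecification measured in the sup norm need not be multiplied by the density ratio. Their estimator is not known to be efficient, and they leave open both its computational side and the best constant. Theorems 2 and 4 address the corresponding questions for margin classification. They do not settle the regression questions.

Our algorithm also builds on earlier ideas. Lemma 1 has the shape of the bound of Germain et al. [9], with the difference that its source term can vanish where the classifier is undecided. Pairs of one-sided classifiers come from reliable learning [12]. Kanade and Thaler [13] learn them by linear programming over one-sided polynomial approximations, whose degree grows with the inverse margin. Convex objectives on unlabeled data appear in [14], and the identity in (1) is a classical one in the theory of positive polynomials on an interval. To our knowledge, its use to convexify an unlabeled margin condition is new.

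Finally, models that allow arbitrary targets, together with an option to reject, inherit the hardness of learning DNF formulas even for halfspaces with a margin [15].

## 4 Analysis of the assumptions

A condition on the worst source point may look fragile, since one bad label violates it. We now show that both (A4) and (A1) can be relaxed.

**Proposition 1.** *In the setting of Theorem 3(b), any one of the following changes can be made.*

1. *(Confident mistakes.) Replace (A4) by $\mathcal S[l_\gamma(yg(x))>M]\le\rho$, and take $\nu=\Lambda(\rho+\kappa_m)$. Then (4) holds with probability at least $1-5\delta$, with last term $\sqrt{D(\nu+\kappa_m)}$.*
2. *(Partial overlap.) Replace (A1) by $\mathcal T(A)\le B\,\mathcal S(A)+\zeta$ for all events $A$. Then (4) holds with last term $B\kappa_m+\zeta$.*
3. *(Different labelings.) Assume (A1) only for the marginals $\mathcal S_X$ and $\mathcal T_X$. Then (4) holds with an extra term $\epsilon/\Delta$.*
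4. *(Random noise.) Let each source label be flipped independently with a known probability $\omega<1/2$. Then expected error $\epsilon/(2\Delta)+4\eta$ on the clean target is attained in time polynomial in $1/\gamma$, $1/\tau$, $D$, $1/\Delta$, $1/\eta$ and $1/(1-2\omega)$.*

By the first item, a high quantile of the loss can replace its supremum, provided that $\rho$ is small compared with $1/(D\Lambda)$. By the third, dropping covariate shift costs at most a factor of three in the leading term.

## 5 The role of the target sample

We call a learner *source-only* if $n=0$. It may still draw landmarks from $\mathcal Q$. When running time is ignored, such learners reach the optimal error.

**Proposition 2.** *Let $1\le M<2$ and $\eta\in(0,1/4]$. Some source-only learner has expected error at most $\epsilon/(2\Delta)+4\eta$ on every $(\epsilon,M)$-admissible problem, with $m$ and $r$ polynomial in $1/\gamma$, $1/\tau$, $D$, $1/\Delta$ and $1/\eta$.*

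To study efficient learners, we use the following form of the Learning with Errors (LWE) assumption [16]. There are a modulus $q\le\mathrm{poly}(d)$ and a distribution of integer noise $e$, with $|e|<q/8$, such that for uniform $s\in\mathbb Z_q^d$, no polynomial-time algorithm distinguishes samples $(a,\langle a,s\rangle+e\bmod q)$, with $a$ uniform, from uniform samples with constant advantage.

We say that a learner is *weak at level $M$* if its expected error is at most $0.49$ on every $(0,M)$-admissible problem.

**Theorem 4.** *(a) Under the LWE assumption, no source-only learner is weak at all levels $M\in[1,2)$ and runs in time polynomial in $1/\gamma$, $1/\tau$, $D$ and $1/(2-M)$.*

*(b) Fix $M\in(1,2)$. If a source-only learner is weak at level $M$ and runs in time polynomial in $1/\gamma$, $1/\tau$ and $D$, then functions of $k$ out of $d$ Boolean variables can be learned to expected error $0.495$, under every distribution, in time $2^{O(k)}d^{O(\sqrt k)}$.*

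We know of no algorithm meeting the conclusion of (b). None exists in the statistical query model, where parities of $k$ variables already have complexity $d^{\Omega(k)}$ for fixed $k$ [17]. On the same problems, program (2) reaches arbitrarily small error in polynomial time. The reductions use two known devices: isolating level sets by quadratic polynomials, as in Klivans and Sherstov [18], and approximating conjunctions by Chebyshev polynomials [19].

## 6 Conclusions and future perspectives

We showed that, under a bounded $\chi^2$ divergence, the worst margin term determines whether a similarity that is good for the target can be exploited without target labels. Below the value 2, a linear program approaches the optimal error. From that value on, no learner can be guaranteed to beat guessing.

Several questions remain. Our optimality claim concerns the limiting error, and we have not optimized the sample sizes. It would be interesting to know whether efficient learners must pay for the cubic lifting in labels, and whether the factor $\Lambda$ in Proposition 1(1) can be reduced. Finally, identity (1) relies on the two sides of a slab being parallel, so multiclass margins seem to need another idea.

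---

# Supplementary material

## A Proofs from Section 3

**Proof of Lemma 1.** The probability of a mistake on $(x,y)$ is $(1-yh_p(x))/2$. The function $\phi$ is subadditive and satisfies $1-\phi(t)=\phi(1-t)$. Hence
$$1-yh_p=1-\phi(p_+)-\phi(p_-)+2\phi(p_{-y})\le\phi(1-p_+-p_-)+2\phi(p_{-y}).$$
Taking expectations gives, with no assumption on the domains,
$$\mathrm{err}_{\mathcal T}(p)\le\tfrac12\mathbb E_{\mathcal T}\,\phi(1-p_+-p_-)+\mathbb E_{\mathcal T}\,\phi(p_{-y}).\tag{5}$$
By Cauchy–Schwarz and (A1), every function $\psi$ with values in $[0,1]$ satisfies
$$\mathbb E_{\mathcal T}\psi\le\sqrt{D\,\mathbb E_{\mathcal S}\psi^2}\le\sqrt{D\,\mathbb E_{\mathcal S}\psi}.\tag{6}$$
Apply (6) to the last term of (5). □

**Proof of Lemma 2.** The sign of $\pi$ is clear from its factors. We also have
$$4b^2w\,(\pi(t)+\pi(-t))=(t^2-b^2)(b+t)+(t^2-b^2)(b-t)=2b(t^2-b^2).$$
The inequality follows from $t^2-b^2-2b(|t|-b)=(|t|-b)^2\ge0$. □

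Before proving Theorem 3, we record a version of the landmark sampling argument of [1].

**Lemma 3.** *Assume (A2). The landmarks can be coupled with marks $\xi_j\in\{-1,0,1\}$ so that $\hat g=\sum_j\xi_jK_j/\sum_j|\xi_j|$, with $0/0=0$, satisfies*
$$\mathbb P[|\hat g(x)-g(x)|>\theta]\le2e^{-\tau r\theta^2/4}\quad\text{for all }x\in\mathcal X\text{ and }\theta\in(0,1].$$

*Proof.* Write $\mathcal Q=\tau\mathcal R_X+(1-\tau)\mathcal Q'$ for a distribution $\mathcal Q'$. Independently for each $j$, draw $(z_j,\xi_j)$ from $\mathcal R$ with probability $\tau$. Otherwise draw $z_j$ from $\mathcal Q'$ and set $\xi_j=0$. Given the number $N$ of nonzero marks, Hoeffding's inequality bounds the probability by $2e^{-N\theta^2/2}$, and this bound is trivial for $N=0$. Since $N$ is binomial and $1-e^{-u}\ge u/2$ on $[0,1]$,
$$\mathbb E\,e^{-N\theta^2/2}=\big(1-\tau(1-e^{-\theta^2/2})\big)^r\le e^{-\tau r\theta^2/4}.\qquad\square$$

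**Proof of Theorem 3(a).** Condition on the landmarks. Both $p_+(x)+p_-(x)$ and $p_{-y}(x)$ are linear in the $2(r+1)^3$ coefficients of $p$. The features are bounded by 1, and the coefficients have $\ell_1$ norm at most $2\Lambda$. Each class therefore has Rademacher complexity at most $2\Lambda\sqrt{2\ln(4(r+1)^3)/s}$ on $s$ points [20, Lemma 26.11]. Composing with the 1-Lipschitz maps $\phi(1-\cdot)$ and $\phi$ does not increase it [20, Lemma 26.9].

For a $[0,1]$-valued class, with probability at least $1-\delta$, every expectation exceeds its empirical mean by at most twice the Rademacher complexity plus $\sqrt{\ln(1/\delta)/(2s)}$ [21, Theorem 3.3]. Since $\phi(t)\le t_+$, with probability at least $1-2\delta$,
$$\mathbb E_{\mathcal T}\,\phi(1-\hat p_+-\hat p_-)\le\hat v+\kappa_n,\qquad\mathbb E_{\mathcal S}\,\phi(\hat p_{-y})\le\nu+\kappa_m.\tag{7}$$
Lemma 1 now gives (3). □

**Proof of Theorem 3(b).** Set
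$$w=\gamma\Delta,\qquad\theta=\eta w,\qquad b=\beta+\theta.$$
Then $b=\gamma(1-\Delta+\eta\Delta)\in[\eta\gamma,1]$ and $b+w=\gamma+\theta$. With $\pi$ from Lemma 2 and $\hat g$ from Lemma 3, define $p^*_\pm=\pi(\pm\hat g)$. The $\ell_1$ norm of coefficients is submultiplicative, so that of each $p^*_\pm$ is at most
$$\frac{(1+b)^3}{4b^2w}\le\frac2{\eta^2\gamma^3\Delta}\le\Lambda.$$

Let $Z=\{x:|\hat g(x)-g(x)|>\theta\}$ and take $x\notin Z$. If $yg(x)\ge-\beta$, then $-y\hat g(x)\le b$, so
$$p^*_{-y}(x)\le0.\tag{8}$$
Whatever the label, (1) gives
$$\big(1-p^*_+(x)-p^*_-(x)\big)_+\le\frac{(b+w-|\hat g(x)|)_+}{w}\le\frac{l_\gamma(|g(x)|)}{\Delta}+2\eta.\tag{9}$$

By Lemma 3 and the choice of $r$, with probability at least $1-\delta$ none of the $m+n$ sample points lies in $Z$. Then $p^*$ is feasible by (A4) and (8). The variable $l_\gamma(|g(x)|)$ lies in $[0,1]$ and is at most $l_\gamma(yg(x))$. By (A3) and Hoeffding's inequality, its mean over the target sample is at most $\epsilon+\kappa_n$ with probability at least $1-\delta$. On these two events, (9) yields
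$$\hat v\le\frac{\epsilon+\kappa_n}{\Delta}+2\eta.\tag{10}$$
Substituting into (3) and using $\Delta\le1$ proves (4). □

**Proof of Theorem 2, upper bounds.** A fair coin has error $1/2$.

For $1\le M<2$, apply Theorem 3(b) with $\delta=\eta$, the smallest allowed $\Lambda$, and sample sizes such that $\kappa_n\le\eta\Delta$ and $\kappa_m\le\eta^2/D$. The required $m,n$ depend on $r$ only through $\ln r$, and the required $r$ depends on $m,n$ only through $\ln(m+n)$. All three can therefore be chosen polynomial in the stated parameters. The expected error is at most $\epsilon/(2\Delta)+7\eta$, and we rescale $\eta$.

For $M<1$, put $\gamma_0=(1-M)\gamma$, so that $yg(x)\ge\gamma_0$ almost surely on the source. Apply Lemma 3 with $\theta=\gamma_0/2$ and $r\ge16\ln(2m/\delta)/(\tau\gamma_0^2)$. With probability at least $1-\delta$, the pair $p_\pm=\frac12\pm\hat g/\gamma_0$ is feasible for $\nu=0$ and $\Lambda=2/\gamma_0$. Its objective value is 0, so (3) makes the error as small as desired with polynomial sample sizes. □

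**Proof of Theorem 2, lower bounds.** If $1\le M<2$, let $\mu=\min\{1,\epsilon/\Delta\}$ and $\beta=(M-1)\gamma$. If $M\ge2$, let $\mu=1$ and $\beta=\gamma$. We show that $V\ge\mu/2$, and may assume $\mu>0$. Fix a learner and its sample sizes.

Take $\mathcal X=\{x_0,z_+,z_-\}\cup I$ with $|I|=2N$. Set $K(x_0,z_\pm)=\gamma$ and $K(i,z_\pm)=\pm\beta$ for $i\in I$, and let $K$ vanish elsewhere. Let $\mathcal Q$ be uniform on $\{z_+,z_-\}$. The labeling function $f$ equals 1 outside $I$ and is a uniformly random balanced labeling on $I$. Draw an independent uniform sign $\sigma$, and define
$$\mathcal S_X=(1-\mu)\delta_{x_0}+\mu\,\mathrm{Unif}(I),\qquad\mathcal T_X=(1-\mu)\delta_{x_0}+\mu\,\mathrm{Unif}\{i\in I:f(i)=\sigma\}.$$

Let $\mathcal R$ be the point mass at $(z_\sigma,1)$. Then $g(x_0)=\gamma$ and $g=\sigma\beta$ on $I$. The density ratio has second moment $1+\mu\le2$, and $\frac12\mathcal R_X\le\mathcal Q$. The target loss is $\mu(1-\beta/\gamma)\le\epsilon$, and the worst source loss is $1+\beta/\gamma\le M$. Every such problem is therefore admissible.

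Consider the $m+n$ sample points together with the test point, and condition on which of them lie in $I$. This pattern and the landmarks are independent of $(f,\sigma)$. Suppose that $a$ source points and $t$ target points, counting the test point, lie in $I$. Given $\sigma$, any sequence of $a+t$ distinct elements of $I$, with any $a$ source labels, has probability
$$(2N)^{-a}N^{-t}\,\mathbb P[f\text{ takes }a+t\text{ prescribed values}]=(1+o(1))\,(2N)^{-(a+t)}2^{-a},$$
uniformly as $N\to\infty$. Up to the factor $1+o(1)$, this is its probability under independent uniform points with independent fair labels. Under the latter law, repetitions have probability $o(1)$.

The laws of the observations for $\sigma=1$ and $\sigma=-1$ are thus at total variation distance $o(1)$. With probability $\mu$ the test point lies in $I$, and its label is then $\sigma$. The error averaged over $(f,\sigma)$ is at least $\mu/2-o(1)$, so the same holds for some admissible problem. Let $N\to\infty$. □

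**Proof of Corollary 1.** Use $p^*_\pm=\pi(\pm g)$ with $w=\Delta$ and $b=M-1+\theta$, where $\theta>0$. By Lemma 2, this pair is almost surely feasible, and its objective value is at most $\frac1n\sum_il_1(|g(x'_i)|)/\Delta+\theta/\Delta$. Letting $\theta\to0$ gives $\mathbb E\hat v\le\epsilon/\Delta$.

The functions $1-p_+(x)-p_-(x)$ and $p_{-y}(x)$ lie in a vector space of functions of $(x,y)$ that contains the constants and has dimension at most $2(d+1)^3$. Their strict superlevel sets thus have VC dimension at most $2(d+1)^3$. The expected uniform deviation of the frequencies of these sets on $s$ points is $O(\sqrt{d^3/s})$ [22, Theorem 8.3.23]. Since $\phi(u)=\int_0^1\mathbf 1[u>t]\,\mathrm dt$, the same bound holds for the two expectations in Lemma 1. That lemma and Jensen's inequality finish the proof. □

## B Proof from Section 4

**Proof of Proposition 1.** Inequalities (5), (7) and (10) do not use (A1), and (A4) was used only to show that $p^*$ is feasible.

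*Item 1.* By Hoeffding's inequality, with probability at least $1-\delta$, at most a $\rho+\kappa_m$ fraction of the source sample has $yg(x)<-\beta$. On these points $p^*_{-y}\le\Lambda$, and on the others (8) applies. So $p^*$ is feasible, (10) holds, and (3) concludes.

*Item 2.* Integrating the hypothesis over superlevel sets gives $\mathbb E_{\mathcal T}\psi\le B\,\mathbb E_{\mathcal S}\psi+\zeta$ for $[0,1]$-valued $\psi$. Use this in place of (6).

*Item 3.* Let $\psi(x)=\phi(\hat p_{-\operatorname{sign}g(x)}(x))\,\mathbf 1[|g(x)|>\beta]$. By (A4), $\psi\le\phi(\hat p_{-y})$ almost surely on the source. Everywhere, $\phi(\hat p_{-y})\le\psi+\mathbf 1[yg\le\beta]$. Since $l_\gamma(yg)\ge\Delta$ when $yg\le\beta$, (A3) gives $\mathcal T[yg\le\beta]\le\epsilon/\Delta$. Applying (6) to the marginals, and then (7), we get
$$\mathbb E_{\mathcal T}\,\phi(\hat p_{-y})\le\sqrt{D\kappa_m}+\epsilon/\Delta.$$
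Substitute this into (5).

*Item 4.* Take the smallest allowed $\Lambda$ and put $c=D/(4\eta)$. On $\mathcal H_\Lambda\times\mathcal H_\Lambda$, consider the convex function
$$F(p)=\tfrac12\mathbb E_{\mathcal T}(1-p_+-p_-)_++c\,\mathbb E_{\mathcal S}(p_{-y})_+.$$
Lemma 1 and the inequality $\sqrt{Du}\le\eta+cu$ give $\mathrm{err}_{\mathcal T}(p)\le F(p)+\eta$. We use (8) and (9) outside $Z$, and $|p^*_\pm|\le\Lambda$ on $Z$. Averaging over the landmarks, Lemma 3 gives
$$\mathbb E\,F(p^*)\le\frac\epsilon{2\Delta}+\eta+2(1+\Lambda+c\Lambda)e^{-\tau r\theta^2/4}.$$
The last term is at most $\eta$ for a polynomial $r$.

Let $v(x,y)$ be a subgradient of $(p_{-y}(x))_+$ with respect to the coefficients, and let $\tilde y$ be the noisy label. As in [23],
$$\frac{(1-\omega)v(x,\tilde y)-\omega v(x,-\tilde y)}{1-2\omega}$$
has conditional mean $v(x,y)$. One fresh point from each domain therefore yields an unbiased subgradient of $F$ with Euclidean norm at most $G=\sqrt{2(r+1)^3}\,(1+c/(1-2\omega))$. The coefficients lie in a Euclidean ball of radius $2\Lambda$. After $t$ steps, averaged projected stochastic subgradient descent has expected suboptimality at most $2\Lambda G/\sqrt t$ [20, Theorem 14.8 and Section 14.4.1]. This is at most $\eta$ for a polynomial $t$, and the four terms $\eta$ add up to the claim. □

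## C Proofs from Section 5

**Proof of Proposition 2.** Keep $\theta$, $b$, $\hat g$ and $Z$ from the proof of Theorem 3(b), and put $\alpha=\eta^2/(8D)$. By Lemma 3 and Markov's inequality, a polynomial $r$ ensures $\mathcal S_X(Z)\le\alpha^2$ with probability at least $1-\eta$.

Let $\mathcal A$ consist of the sets $\{\sum_j\xi_jK_j/\sum_j|\xi_j|>b\}$ for $\xi\in\{-1,0,1\}^r$. A *rule* is a pair $(A,\sigma)$ with $A\in\mathcal A$ and $\sigma=\pm1$, and its *error set* is $\{(x,y):x\in A,\ y\ne\sigma\}$. Consider all error sets, and all sets $A\setminus(A_1\cup\dots\cup A_t)$ with $A,A_i\in\mathcal A$ and $0\le t\le1/\alpha$. There are $e^{O(r/\alpha)}$ of them. By Hoeffding's inequality and a union bound, a polynomial $m$ estimates all their source probabilities within $\alpha^2$, with probability at least $1-\eta$. Assume that both events hold.

Call a rule *clean* if its error set has empirical mass at most $2\alpha^2$. The learner builds a list by repeatedly appending a clean rule that covers new empirical mass at least $\alpha$, until none exists. The list has at most $1/\alpha$ rules. The classifier follows the first rule that applies and flips a coin if none does. The mistakes made by rules have source mass at most $3\alpha^2/\alpha=3\alpha$.

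For each sign $\sigma$, the rule $(\{\sigma\hat g>b\},\sigma)$ almost surely errs only on $Z$, by (A4). It is therefore clean, and its uncovered part has source mass at most $\alpha+\alpha^2\le2\alpha$. Let $E$ be the union of these two uncovered parts, of $Z$, and of the mistakes made by rules. Then $\mathcal S(E)\le8\alpha$, so $\mathcal T(E)\le\eta$ by (6).

Outside $E$, the classifier is either correct or flips a coin at a point with $|g|\le\beta+2\theta$. At such points $l_\gamma(yg)\ge\Delta(1-2\eta)$. Their target mass $u$ thus satisfies $u(1-2\eta)\le\epsilon/\Delta$, whence $u\le\epsilon/\Delta+2\eta$. The error is at most $\epsilon/(2\Delta)+2\eta$, and the two failure events add at most $2\eta$ in expectation. □

Both parts of Theorem 4 follow from one reduction.

**Lemma 4.** *Let $M\in(1,2)$, and let $\mathcal S$ be a distribution on a finite set $\mathcal X_0$ labeled by a function $f$. Let $\psi_1,\dots,\psi_L:\mathcal X_0\to[-1,1]$ be known features. Suppose that $\mathcal X_0$ splits into at most $J$ cells on each of which $f$ is constant. Suppose also that each cell $C$ has a function $G_C=\sum_ja_j\psi_j$ with*
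$$\sum_j|a_j|\le1/\gamma,\qquad G_C=1\text{ on }C,\qquad|G_C|\le M-1\text{ outside }C.$$
*Then a source-only learner that is weak at level $M$, run with parameters $\gamma$, $\tau=1/(2L)$ and $D=200J$, yields a classifier of expected error at most $0.495$ on $\mathcal S$.*

*Proof.* Add $2L$ landmark points $(j,\sigma)$ with $\sigma=\pm1$, all labeled 1. Set $K(x,(j,\sigma))=\sigma\psi_j(x)$ for $x\in\mathcal X_0$, and let $K$ vanish elsewhere. Let $\mathcal Q$ be uniform on the new points. Every combination of the features with $\ell_1$ norm at most 1 equals $g_{\mathcal R}$ for some $\mathcal R$ satisfying (A2), since unused mass can be split equally between $(1,1)$ and $(1,-1)$.

For a cell with $\mathcal S(C)\ge1/D$, take $\mathcal T=\mathcal S(\cdot\mid C)$ and $g_{\mathcal R}=\gamma f(C)G_C$. The density ratio has second moment $1/\mathcal S(C)\le D$, the target loss is 0, and the worst source loss is at most $M$. The problem is $(0,M)$-admissible.

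The learner's input does not depend on $C$. Its expected error is therefore at most $0.49$ on each such cell. The remaining cells have total mass at most $J/D=0.005$. □

**Proof of Theorem 4(a).** Given a sample $(a,v_0)$, draw a uniform label $y$ and form
$$x=(a,v),\qquad v=\big(v_0+\lfloor q/2\rfloor\,\mathbf 1[y=-1]\big)\bmod q.$$
Represent residues by $0,\dots,q-1$, and let $u(x)=v-\langle a,s\rangle$ over the integers. For LWE samples, $y=1$ exactly when $u(x)$ is at distance less than $q/8$ from a multiple of $q$. The label is thus constant on each level set of $u$.

Put $W=(d+1)q^2$. As a linear function of $x/q$, $u$ has coefficients of $\ell_1$ norm at most $W$. It therefore has at most $J=2W+1$ level sets. Take as features the monomials of degree at most two in $x/q$, of which there are at most $(d+2)^2$. For the cell $C=\{u=j\}$, let
$$G_C=1-\frac{(u-j)^2}{4W^2}.$$
Its coefficients have $\ell_1$ norm at most 2. It equals 1 on $C$ and lies in $[0,1-1/(4W^2)]$ elsewhere. Lemma 4 applies with $\gamma=1/2$ and $M=2-1/(4W^2)$, and all parameters are polynomial in $d$.

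The assumed learner would then predict the label of a fresh example with probability at least $0.505$ in polynomial time. For uniform samples, $y$ is independent of $x$, so the same procedure, stopped at its time bound, succeeds with probability exactly $1/2$. This contradicts the LWE assumption. □

**Proof of Theorem 4(b).** Let $f$ depend on the coordinates of $x\in\{-1,1\}^d$ in a set $I$ of size $k\ge2$. The cells are the $J=2^k$ sets $C=\{x:x_I=c\}$. The function
$$\ell(x)=\frac2k+\frac1k\sum_{i\in I}c_ix_i$$
equals $1+2/k$ on $C$ and lies in $[-1,1]$ elsewhere. Its coefficients have $\ell_1$ norm at most 2.

Let $T_t$ be the Chebyshev polynomial of degree $t=\lceil\sqrt{k/(M-1)}\,\rceil$. It is bounded by 1 in absolute value on $[-1,1]$ and convex on $[1,\infty)$, with $T_t(1)=1$ and $T_t'(1)=t^2$. Hence
$$T_t(1+2/k)\ge1+2t^2/k\ge1/(M-1).$$
So $G_C=T_t(\ell)/T_t(1+2/k)$ equals 1 on $C$ and is at most $M-1$ in absolute value elsewhere. By induction on the recurrence $T_{j+1}(\ell)=2\ell\,T_j(\ell)-T_{j-1}(\ell)$, its coefficients have $\ell_1$ norm at most $5^t$.

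Apply Lemma 4 with $\gamma=5^{-t}$, taking as features the monomials of degree at most $t$, of which there are at most $(d+1)^t$. The running time is polynomial in $5^t$, $(d+1)^t$ and $2^k$. For fixed $M$, this is $2^{O(k)}d^{O(\sqrt k)}$. □
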